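# Local public good provisioning in unknown networks: Message space bounds for Nash implementation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma and Teneketzis gave a mechanism that Nash implements the optimal provision of local public goods when the network operator knows who affects whom. We study how large the message space must be without this knowledge. There are $N\ge4$ users with scalar actions and concave, quasi-linear payoffs. We consider mechanisms whose equilibria can be selected continuously as links fade to zero.

(i) Suppose the operator knows only that each user is affected by at most $d<N/2$ others. Then $N(2d+1)$ real numbers are necessary. With two more numbers in total, we obtain Nash implementation, individual rationality, and budget balance on and off equilibrium.

(ii) Suppose utilities are smooth, $2\le d\le N/3$, and each user may have weak links besides its $d$ strongest ones. We require the marginal inefficiency to be at most $C$ times the total strength of the weak links, for a fixed $C\ge4$. The least dimension is then of order $Nd$ for obedient users, but of order $Nd\log(N/d)$ for Nash implementation.

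Thus incentives cost at most two numbers in the first setting and an unbounded factor in the second.

## I. Introduction

In a local public good network, each user's action matters to a few other users. Sharma and Teneketzis [1] used this sparsity to design a small mechanism: a user affected by $d$ others sends $2d+2$ numbers, whatever the size of the network. Their message spaces and taxes are built from the graph, which the operator is assumed to know.

The graph, however, is part of the users' preferences. To say that $j$ affects $i$ is to say that the private utility of $i$ depends on the action of $j$. An operator who does not know the utilities may well not know the graph. It can then treat every action as a pure public good, at a cost of order $N$ numbers per user. We ask how much of the saving in [1] can be kept.

### A. Literature survey

Hurwicz [2] and Walker [3] gave budget balanced Nash implementations of Lindahl allocations. Applied to each of $N$ actions, their mechanisms need no graph and use $2N$ and $N$ numbers per user, respectively. The mechanism of [1] localizes that of Hurwicz. Later work treats restricted communication [4], [5] and local knowledge of valuations [6], with a graph known to the designer.

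Lower bounds on message spaces go back to Hurwicz and to Mount and Reiter [7]. Sato [8] treats public goods. The usual argument gives the dimension of a family of test environments. Our bound in (i) is almost twice that dimension, because the family cannot be embedded in a smaller Euclidean space.

Reichelstein and Reiter [9] showed that Nash implementation of Walrasian allocations needs a slightly larger message space than realization with obedient agents. Costs of incentives have also been studied for truthful protocols, measured in bits [10], [11]. We know of no earlier message space bounds for local public goods on an unknown graph.

We borrow several ideas:

- One signal can both move the allocation and set another user's price [3]. Quadratic penalties can make users report summaries of other messages [4], [5].
- The embedding obstruction is that of van Kampen and Flores (see [12]).
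- Sparse recovery and the volume argument of Claim 8 come from compressed sensing [13], [14]. Continuous thresholding comes from the theory of nonlinear widths [15].
- The private parameters for which a given report is optimal form a convex set. This fact is basic in elicitation [16].

### B. Contribution of the paper

The contributions are:

1. A game form that works from lists of possible neighbors and bounds on their number (Theorem 1). It does not need the assumption of [1] that every action affects at least three users.
2. A lower bound for mechanisms that have either a continuous equilibrium selection or an affine action rule (Theorem 3). For a common degree bound it is tight to within two numbers in total.
3. Bounds of matching order for smooth utilities with weak links, again for mechanisms with a continuous selection (Theorems 2 and 4). They separate Nash implementation from realization by a factor of order $\log(N/d)$.

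Section II states the problem, Section III the game form, and Section IV the lower bounds. Section V lists open questions. The proofs are in the appendices.

**Notation used in the paper:** Vectors are bold, $\mathbf e_i$ is the $i$th unit vector, and $s^+=\max(s,0)$. If $\mathbf g_i=(g_{ij})_j\in\mathbb R^N$ is associated with user $i$, then $\mathbf g_i^\circ=\mathbf g_i-g_{ii}\mathbf e_i$. The *tail* $\sigma_d(\mathbf w)$ is the $\ell_1$ norm of $\mathbf w$ after its $d$ entries of largest magnitude are deleted. The set of supergradients of a concave function $u$ at $\mathbf a$ is $\partial u(\mathbf a)$.

## II. The provisioning problem in an unknown network

### A. The network models (S) and (W)

There are $N\ge4$ users and an operator. User $i$ takes an action $a_i$, pays a tax $t_i$, and has payoff $u_i(\mathbf a)-t_i$.

**Assumption 1.** The feasible set $\mathcal A_i$ is a compact interval containing $0$. The function $u_i:\mathbb R^N\to\mathbb R\cup\{-\infty\}$ is concave, upper semicontinuous, and finite exactly when $a_i\in\mathcal A_i$. Only user $i$ knows $\mathcal A_i$ and $u_i$.

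An *environment* is a profile of such functions. Write $\mathcal A=\prod_i\mathcal A_i$ and $U=\sum_iu_i$. We consider two models.

**Model (S): sparse networks.** For each $i$, the operator knows a list $\mathcal L_i$ of other users and an integer $0\le d_i\le|\mathcal L_i|$. Apart from $a_i$, the function $u_i$ depends on the actions of at most $d_i$ users, all in $\mathcal L_i$. Every such environment is admitted. Put

$$n_i=\min\{2d_i,|\mathcal L_i|\},\qquad D_0=\sum_i(1+n_i).\tag{1}$$

The network is *known* if $d_i=|\mathcal L_i|$ for all $i$. It is *unknown with degree bound $d$* if every list contains all other users and every $d_i$ equals $d$.

**Model (W): networks with weak links.** Each $u_i$ may depend on all actions. Where it is finite, it agrees with a continuously differentiable concave function $v_i:\mathbb R^N\to\mathbb R$. An integer $d$ with $2\le d\le N/3$ is fixed, and

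$$\tau_i(\mathbf a)=\sigma_d\big(\nabla v_i(\mathbf a)^\circ\big).$$

This is the total marginal effect on user $i$ of all other users except the $d$ who affect it most.

### B. Applications

In the cellular application of [1], receivers identify their interferers from pilot signals. The graph is therefore measured by the selfish users themselves, as in Model (S). Distant transmissions are also weak rather than absent. Model (W) keeps these transmissions, without telling the operator which ones are weak.

### C. The decentralized problem

A *game form* has message sets $\mathcal M_i\subseteq\mathbb R^{D_i}$, an action rule $\hat{\mathbf a}(\mathbf m)$, and real-valued taxes $\hat t_i(\mathbf m)$. Its dimension is $D=\sum_iD_i$. Its equilibria are the pure Nash equilibria (NE), read as stationary messages as in [1], [9].

To isolate the cost of incentives we also consider obedient users [7]. A *protocol* of dimension $D$ has a message set $\mathcal M\subseteq\mathbb R^D$ and an action rule. Each user accepts a subset of $\mathcal M$ that is prescribed as a function of its own utility alone. An equilibrium is a message accepted by all users. Every game form is a protocol, in which a user accepts when its own component is a best response.

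In Model (S), a protocol is *exact* if every environment has an equilibrium and every equilibrium action profile maximizes $U$.

In Model (W), a protocol is *$C$-accurate* if every environment has an equilibrium and every equilibrium action profile $\mathbf a$ lies in $\mathcal A$ and satisfies

$$U(\mathbf b)-U(\mathbf a)\le C\Big(\sum_i\tau_i(\mathbf a)\Big)\|\mathbf b-\mathbf a\|_\infty\qquad\text{for all }\mathbf b\in\mathcal A.\tag{2}$$

At an interior point this says $\|\nabla U(\mathbf a)\|_1\le C\sum_i\tau_i(\mathbf a)$. If there are no weak links, it says that $\mathbf a$ is optimal.

Some regularity is needed in counting dimensions, since one real number can encode many. For a matrix $\theta$ with rows $\boldsymbol\theta_i\in\mathbb R^N$, define the *test environment* by

$$\mathcal A_i=[-1,1],\qquad u_i(\mathbf a)=\boldsymbol\theta_i\cdot\mathbf a-\tfrac12a_i^2\quad\text{for }a_i\in\mathcal A_i.\tag{3}$$

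For small $\theta$, its unique optimum is $\sum_i\boldsymbol\theta_i$.

A protocol is *threaded* if there is a continuous map $\mu$ that assigns an equilibrium to each test environment of the model with $\theta$ sufficiently close to $0$. This is the local threadedness condition of [7], imposed at a single point. It says that equilibrium messages need not jump when links fade in or out.

## III. A provisioning mechanism for unknown networks

### A. The game form

A *price code* of length $n_i$ for user $i$ has two parts. The first is an $n_i\times N$ matrix $V_i$ whose $i$th column is zero. The second is a Lipschitz map $\delta_i:\mathbb R^{n_i}\to\mathbf e_i^\perp$ with $V_i\delta_i(\mathbf y)=\mathbf y$ for all $\mathbf y$.

The game form is defined for arbitrary price codes. For Model (S) we use codes with the lengths in (1), constructed in Claim 3. For Model (W) we use the codes of Claim 5. Number the users so that $n_1\ge\dots\ge n_N$, and read user indices modulo $N$.

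**The message space:** User $i$ sends $x_i\in\mathbb R$ and $\mathbf y_i\in\mathbb R^{\max(n_i,n_{i+1})}$. Let $\mathbf y_i'$ consist of the first $n_i$ entries of $\mathbf y_i$, and $\mathbf y_i''$ of the first $n_{i+1}$ entries. Users 1 and 3 also send $z_1\in\mathbb R$ and $z_3\in\mathbb R$, respectively. The dimension is

$$D=\sum_i(1+n_i)+(n_1-n_N)+2.\tag{4}$$

**The outcome function:** The actions and the decoded prices are

$$\hat{\mathbf a}=\mathbf x+\sum_iV_i^{\mathsf T}\mathbf y_i',\qquad \mathbf p_i=\delta_i(\mathbf y_{i-1}'').\tag{5}$$

Split the users into $\mathcal G_1=\{3,\dots,N\}$ and $\mathcal G_3=\{1,2\}$. For $h\in\{1,3\}$ and $i\in\mathcal G_h$, define

$$\Delta_h=z_h-\sum_{k\in\mathcal G_h}p_{k+1,k},\qquad r_i=\Delta_h+\sum_kp_{ki},\qquad \mathbf l_i=\mathbf p_i-r_i\mathbf e_i.\tag{6}$$

The taxes are $\hat t_i=\mathbf l_i\cdot\hat{\mathbf a}+f_i$. Here $f_i=0$ for $i>4$, and for $h\in\{1,3\}$,

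$$f_h=\Delta_h^2,\qquad f_{h+1}=\Delta_h\sum_{k\in\mathcal G_h}\hat a_k-\Delta_h^2.\tag{7}$$

### B. Properties of the game form

We first describe the idea. User $i$ pays $p_{ij}$ per unit of action $j$ and receives $r_i$ per unit of its own action. It can move the action profile in only $1+n_i$ directions. Its best response therefore matches its prices to its marginal utilities only after both are multiplied by $V_i$. For a suitable code this is enough, because the decoder recovers a sparse vector of marginal utilities from its image.

The prices of user $i+1$ are carried by user $i$. If $i$ happens to affect $i+1$, it would be setting a price that it receives. The term $\Delta_h$ removes this dependence. Users $h$ and $h+1$ settle the resulting imbalance, which vanishes at equilibrium.

**Theorem 1.** *In Model (S), there are price codes for which the game form has dimension $D_0+\max_in_i-\min_in_i+2$, is threaded, has a locally Lipschitz outcome function, and satisfies the following.*

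*(a) The taxes sum to zero at every message profile.*

*(b) At every NE, $\hat{\mathbf a}$ maximizes $U$, and $u_i(\hat{\mathbf a})-\hat t_i\ge u_i(\mathbf 0)$ for every $i$.*

*(c) A NE exists, and every maximizer of $U$ is the action profile of some NE.*

These are the guarantees of [1], with the same benchmark for individual rationality. For an unknown network with degree bound $d<N/2$, the dimension is $N(2d+1)+2$. On a known network in which every user is affected by $d$ others, the mechanism of [1] uses the larger dimension $N(2d+2)$.

**Theorem 2.** *In Model (W), the following hold.*

*(a) There are price codes for which the game form is threaded, $4$-accurate, and of dimension at most $cNd\ln(N/d)$, where $c$ is an absolute constant. Its outcome function is locally Lipschitz and its taxes always sum to zero. At every NE,*

$$u_i(\hat{\mathbf a})-\hat t_i\ge u_i(\mathbf 0)-4\tau_i(\hat{\mathbf a})\|\hat{\mathbf a}\|_\infty.$$

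*(b) There is a threaded, $2$-accurate protocol of dimension at most $N(4d+1)$.*

Thus individual rationality is exact for a user without weak links and approximate for the others. The protocol in (b) relies on obedient users.

### C. Implementation of the game form

The operator publishes the codes and evaluates (5)–(7). It needs no further information about the graph. Two features of [1] are lost: a user's tax can depend on the messages of distant users, and the taxes need not be differentiable. As in [1], we make no claim about convergence to equilibrium.

## IV. Lower bounds on the message space

None of the bounds below assumes budget balance, individual rationality, or any regularity of the taxes.

**Theorem 3.** *In Model (S), the following hold.*

*(a) Every exact, threaded protocol has dimension at least $D_0$. In particular, so does every exact, threaded game form.*

*(b) Every exact game form with an affine action rule, threaded or not, has $D_i\ge1+n_i$ for every $i$.*

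Both (5) and the averaging rule of [1] are affine. Theorems 1 and 3 show that, up to two numbers in total, a user with $d<N/2$ neighbors needs $d+1$ numbers when they are known and $2d+1$ when they are not. Lists of possible neighbors lower $D_0$ only when they have fewer than $2d$ entries.

**Theorem 4.** *In Model (W), for any $C\ge1$, every threaded, $C$-accurate game form has dimension*

$$D\ge\frac{Nd\ln(N/d)}{24\ln(2C+3)}.$$

The action rule in Theorem 4 is arbitrary. By Theorem 2(b), the theorem fails for protocols, so the logarithm is due to incentives. An obedient user can be told to suppress its weak links. A selfish user who is content with a message under two test utilities is also content with it under their average. The proof uses this to find one message that is a NE throughout a ball in a large linear subspace of environments.

For an unknown network with $2\le d\le N/3$ and a fixed $C\ge4$, the least dimensions of threaded mechanisms are as follows.

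| | Obedient users | Nash implementation |
|---|---|---|
| Model (S), exact | $N(2d+1)$ to $N(2d+1)+2$ | $N(2d+1)$ to $N(2d+1)+2$ |
| Model (W), $C$-accurate | $N(2d+1)$ to $N(4d+1)$ | $\Theta\big(Nd\log(N/d)\big)$ |

The lower bound for obedient users in Model (W) follows from the proof of Theorem 3(a). That proof uses only sparse test environments, on which (2) forces optimality.

## V. Future directions

Three questions remain. First, we do not know whether the two extra numbers in Theorem 1 are needed for an unknown network. Second, the taxes of [1] are cubic polynomials, and the least dimension achievable on an unknown network with taxes of bounded degree is open. Third, it would be useful to attain our bounds with a game form whose equilibria are reached by a natural learning process.

## Appendix A: Proof of Theorem 1

Claims 1 and 2 hold for arbitrary price codes. Claim 3 supplies the codes for Model (S).

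We use the *sum rule* [17, Theorem 23.8]. If the relative interiors of the domains of finitely many proper concave functions have a common point, then the superdifferential of their sum is the sum of their superdifferentials.

**Claim 1.** *The taxes always sum to zero. The vector $\mathbf l_i$ does not depend on the message of user $i$. For $h\in\{1,3\}$, the number $\Delta_h$ depends on the messages of users $h$ and $h+1$ only through $z_h$.*

**Proof:** By (6), the $j$th entry of $\sum_i\mathbf l_i$ is $-\Delta_h$ when $j\in\mathcal G_h$. Hence

$$\sum_i\mathbf l_i\cdot\hat{\mathbf a}=-\sum_h\Delta_h\sum_{j\in\mathcal G_h}\hat a_j=-\sum_if_i.$$

The only decoded price vector that depends on user $i$'s message is $\mathbf p_{i+1}$. For $i\in\mathcal G_h$, it enters $r_i$ through two occurrences of $p_{i+1,i}$, which cancel. The number $z_h$ is sent by $h\notin\mathcal G_h$. This proves the second assertion. The third holds because neither $h$ nor $h+1$ belongs to $\mathcal G_h$. ∎

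Put $P_i(\mathbf w)=\delta_i(V_i\mathbf w)$. Consider the following system in $\mathbf a\in\mathcal A$ and $\mathbf g_1,\dots,\mathbf g_N$:

$$\mathbf g_j\in\partial u_j(\mathbf a),\qquad g_{jj}+\sum_iP_i(\mathbf g_i^\circ)_j=0\qquad\text{for all }j.\tag{8}$$

**Claim 2.** *The NE allocations are exactly the pairs $(\mathbf a,\mathbf t)$ obtained from solutions of (8) by setting*

$$t_i=\big(P_i(\mathbf g_i^\circ)+g_{ii}\mathbf e_i\big)\cdot\mathbf a.$$

*A corresponding NE can be chosen as a continuous function of the solution.*

**Proof:** Each user can obtain a finite payoff by choosing $x_i$ so that $\hat a_i=0$. All payoffs at a NE are therefore finite. By Claim 1, $z_h$ enters the payoff of user $h$ only through $-\Delta_h^2$. Hence $\Delta_1=\Delta_3=0$ at every NE.

Now fix any profile with $\Delta_1=\Delta_3=0$, and let $\mathbf a$ be its action profile. By Claim 1, a change in $(x_i,\mathbf y_i)$ leaves $\mathbf l_i$ unchanged and keeps $f_i=0$. A change in $z_h$ only adds a penalty for user $h$.

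The action profiles that user $i$ can reach form the set $\mathbf a+T_i$, where $T_i$ is spanned by $\mathbf e_i$ and the rows of $V_i$. So the profile is a NE if and only if, for every $i$, the point $\mathbf a$ maximizes $u_i(\mathbf b)-\mathbf l_i\cdot\mathbf b$ over $\mathbf b\in\mathbf a+T_i$.

Since $\mathbf e_i\in T_i$, this affine set meets the relative interior of the domain of $u_i$. Apply the sum rule to the objective and the concave indicator function of the set. The maximization condition becomes: some $\mathbf g_i\in\partial u_i(\mathbf a)$ satisfies $\mathbf g_i-\mathbf l_i\perp T_i$. Because $V_i\mathbf l_i=V_i\mathbf p_i=\mathbf y_{i-1}''$, this means

$$g_{ii}=-r_i,\qquad V_i\mathbf g_i^\circ=\mathbf y_{i-1}''.\tag{9}$$

At a NE, (9) gives $\mathbf p_i=P_i(\mathbf g_i^\circ)$. Then (6) gives (8) and the stated taxes.

Conversely, take a solution of (8). Let $\mathbf y_{i-1}$ be $V_i\mathbf g_i^\circ$ padded with zeros. Choose $\mathbf x$ so that $\hat{\mathbf a}=\mathbf a$, and choose $z_1,z_3$ so that $\Delta_1=\Delta_3=0$. These choices are continuous in the solution, and they satisfy (9). ∎

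Let $\Sigma_i$ be the set of vectors with at most $d_i$ nonzero entries, all indexed by $\mathcal L_i$.

**Claim 3.** *There is a price code of length $n_i=\min\{2d_i,|\mathcal L_i|\}$ such that $P_i(\mathbf w)=\mathbf w$ for all $\mathbf w\in\Sigma_i$.*

**Proof:** If $n_i=0$, take $\delta_i=\mathbf 0$. Otherwise let column $j$ of $V_i$ be $(1,j,\dots,j^{n_i-1})^{\mathsf T}$ for $j\in\mathcal L_i$, and zero for all other $j$. Any $n_i$ of the nonzero columns form an invertible Vandermonde matrix.

A difference of two members of $\Sigma_i$ has at most $n_i$ nonzero entries. Since there are finitely many supports, some constant $\Lambda$ satisfies

$$\|\mathbf w-\mathbf w'\|_\infty\le\Lambda\|V_i(\mathbf w-\mathbf w')\|_2\qquad\text{for all }\mathbf w,\mathbf w'\in\Sigma_i.$$

We use McShane's extension formula. Put $\beta_j=0$ for $j\notin\mathcal L_i$, and for $j\in\mathcal L_i$ put

$$\beta_j(\mathbf y)=\inf_{\mathbf w\in\Sigma_i}\big(w_j+\Lambda\|\mathbf y-V_i\mathbf w\|_2\big).$$

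By the preceding inequality, $\boldsymbol\beta$ is finite and Lipschitz, and $\boldsymbol\beta(V_i\mathbf w)=\mathbf w$ on $\Sigma_i$. The map

$$\delta_i(\mathbf y)=\boldsymbol\beta(\mathbf y)+V_i^{\mathsf T}(V_iV_i^{\mathsf T})^{-1}\big(\mathbf y-V_i\boldsymbol\beta(\mathbf y)\big)$$

has these properties too. It takes values in $\mathbf e_i^\perp$ and satisfies $V_i\delta_i(\mathbf y)=\mathbf y$. ∎

We now prove the theorem with these codes. The dimension is given by (4), the outcome function is locally Lipschitz by (5)–(7), and part (a) is in Claim 1.

A supergradient of $u_i$ vanishes in every coordinate on which $u_i$ does not depend. So $\mathbf g_i^\circ\in\Sigma_i$, and the conditions of Claim 2 reduce to

$$\mathbf g_i\in\partial u_i(\mathbf a),\qquad\sum_i\mathbf g_i=\mathbf 0,\qquad t_i=\mathbf g_i\cdot\mathbf a.$$

Each $u_i$ restricts only its own coordinate, so the relative interiors of the domains intersect. By the sum rule, such supergradients exist exactly when $\mathbf a$ maximizes $U$. A maximizer exists because $U$ is upper semicontinuous on the compact set $\mathcal A$. Also $u_i(\mathbf 0)\le u_i(\mathbf a)-\mathbf g_i\cdot\mathbf a$. This proves (b) and (c).

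For small test environments, take $\mathbf a=\sum_i\boldsymbol\theta_i$ and $\mathbf g_i=\boldsymbol\theta_i-a_i\mathbf e_i$. This solution is continuous in $\theta$, so the game form is threaded. ∎

## Appendix B: Proof of Theorem 2

We first study (8) for general maps $P_i$. We then choose these maps in two ways.

**Claim 4.** *In Model (W), let $P_i:\mathbf e_i^\perp\to\mathbf e_i^\perp$ be continuous maps with $\|\mathbf w-P_i(\mathbf w)\|_1\le C\sigma_d(\mathbf w)$. Then (8) has a solution, and every solution satisfies (2). For small test environments, a solution can be chosen continuously in $\theta$.*

**Proof:** Define

$$F_j(\mathbf a)=\frac{\partial v_j}{\partial a_j}(\mathbf a)+\sum_iP_i\big(\nabla v_i(\mathbf a)^\circ\big)_j.$$

By Brouwer's theorem, some $\mathbf a\in\mathcal A$ equals the Euclidean projection of $\mathbf a+\mathbf F(\mathbf a)$ onto $\mathcal A$. At this point, $F_j(\mathbf a)(b_j-a_j)\le0$ for all $b_j\in\mathcal A_j$. Hence $\mathbf g_j=\nabla v_j(\mathbf a)-F_j(\mathbf a)\mathbf e_j$ belongs to $\partial u_j(\mathbf a)$, and (8) holds.

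Now take any solution. Only $a_i$ is constrained in $u_i$, so $\mathbf g_i^\circ=\nabla v_i(\mathbf a)^\circ$. The vectors $\mathbf l_i=P_i(\mathbf g_i^\circ)+g_{ii}\mathbf e_i$ sum to zero and satisfy

$$\|\mathbf g_i-\mathbf l_i\|_1\le C\tau_i(\mathbf a).\tag{10}$$

Therefore

$$U(\mathbf b)-U(\mathbf a)\le\sum_i\mathbf g_i\cdot(\mathbf b-\mathbf a)=\sum_i(\mathbf g_i-\mathbf l_i)\cdot(\mathbf b-\mathbf a),$$

which gives (2).

For test environments take $a_j=\theta_{jj}+\sum_iP_i(\boldsymbol\theta_i^\circ)_j$ and $\mathbf g_i=\boldsymbol\theta_i-a_i\mathbf e_i$. Since $P_i(\mathbf 0)=\mathbf 0$, this action profile is feasible for small $\theta$. ∎

**Claim 5.** *There are price codes of a common length $O(d\ln(N/d))$ with $\|\mathbf w-P_i(\mathbf w)\|_1\le4\sigma_d(\mathbf w)$ on $\mathbf e_i^\perp$.*

**Proof:** Identify $\mathbf e_i^\perp$ with $\mathbb R^M$, where $M=N-1$. We use the theorem of Kashin, Garnaev and Gluskin [18] (see also [14]). It gives an absolute constant $c_0\ge1$ such that, for $1\le n<M$, some subspace of codimension $n$ in $\mathbb R^M$ satisfies

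$$\|\boldsymbol\xi\|_2\le c_0\sqrt{\frac{1+\ln(M/n)}{n}}\;\|\boldsymbol\xi\|_1$$

for all its members $\boldsymbol\xi$.

Take $n=\lceil16c_0^2d(1+\ln(M/d))\rceil$, and let $V$ be an $n\times M$ matrix with this subspace as its kernel. If this value of $n$ is at least $M$, take $n=M$ and the identity matrix instead. In both cases, the Cauchy–Schwarz inequality gives

$$\|\boldsymbol\xi_J\|_1\le\tfrac14\|\boldsymbol\xi\|_1\qquad\text{for }\boldsymbol\xi\in\ker V,\ |J|\le d.\tag{11}$$

Let $Q$ be the image of the $\ell_1$ unit ball under $V$. It is a polytope with $\mathbf 0$ in its interior. For each vertex $\mathbf q$, choose a signed coordinate vector $\tilde{\mathbf q}$ with $V\tilde{\mathbf q}=\mathbf q$. Triangulate the boundary of $Q$ without new vertices. On the cone over each simplex, define

$$\delta\Big(\sum\lambda_{\mathbf q}\mathbf q\Big)=\sum\lambda_{\mathbf q}\tilde{\mathbf q}\qquad(\lambda_{\mathbf q}\ge0).$$

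This is a continuous, piecewise linear right inverse of $V$. The sum $\sum\lambda_{\mathbf q}$ is the norm of the argument in the norm with unit ball $Q$. Hence $\|\delta(V\mathbf w)\|_1\le\|\mathbf w\|_1$.

Put $\boldsymbol\xi=\delta(V\mathbf w)-\mathbf w\in\ker V$, and let $J$ index the $d$ entries of $\mathbf w$ of largest magnitude. Then

$$\|\mathbf w\|_1\ge\|\mathbf w+\boldsymbol\xi\|_1\ge\|\mathbf w_J\|_1-\|\boldsymbol\xi_J\|_1+\|\boldsymbol\xi_{J^c}\|_1-\sigma_d(\mathbf w).$$

Together with (11), this gives $2\sigma_d(\mathbf w)\ge\frac12\|\boldsymbol\xi\|_1$. ∎

Part (a) follows from (4) and Claims 1, 2, 4 and 5. For the participation bound, combine (10) with

$$u_i(\mathbf a)-\mathbf l_i\cdot\mathbf a\ge u_i(\mathbf 0)+(\mathbf g_i-\mathbf l_i)\cdot\mathbf a.$$

For part (b), let $\lambda(\mathbf w)$ be the $(2d+1)$th largest magnitude among the entries of $\mathbf w\in\mathbb R^N$. Define

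$$R(\mathbf w)_j=\operatorname{sgn}(w_j)\big(|w_j|-\lambda(\mathbf w)\big)^+.$$

The map $R$ is continuous, preserves $\mathbf e_i^\perp$, and leaves at most $2d$ nonzero entries. Since $\sigma_d(\mathbf w)\ge d\lambda(\mathbf w)+\sigma_{2d}(\mathbf w)$,

$$\|\mathbf w-R(\mathbf w)\|_1=2d\lambda(\mathbf w)+\sigma_{2d}(\mathbf w)\le2\sigma_d(\mathbf w).$$

Take the codes of Claim 3 for an unknown network with degree bound $2d$. Their length is at most $4d$. A message of the protocol is $(\mathbf a,\mathbf y_1,\dots,\mathbf y_N)$, and its action profile is $\mathbf a$. User $j$ accepts if $a_j\in\mathcal A_j$ and some $\mathbf g_j\in\partial u_j(\mathbf a)$ satisfies

$$\mathbf y_j=V_jR(\mathbf g_j^\circ),\qquad g_{jj}+\sum_i\delta_i(\mathbf y_i)_j=0.$$

This condition involves no utility other than $u_j$. The equilibria correspond to the solutions of (8) with $P_i=R$, and they depend continuously on those solutions. Claim 4 with $C=2$ completes the proof. ∎

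## Appendix C: Proof of Theorem 3

**Claim 6.** *There is a continuous map $\Phi$ from $\mathbb R^{D_0}$ to the test environments of Model (S), with $\Phi(\mathbf 0)=0$, such that $\Phi(\boldsymbol\xi)\ne\Phi(-\boldsymbol\xi)$ for all $\boldsymbol\xi\ne\mathbf 0$.*

**Proof:** Define

$$\phi(s,t)=\Big(\operatorname{sgn}(s)\,(|s|-t^+)^+,\ (t-|s|)^+\Big).$$

This map is continuous, and at most one of its two entries is nonzero.

We check that $\phi(s,t)\ne\phi(-s,-t)$ for $(s,t)\ne(0,0)$. By symmetry assume $t\ge0$, so that $\phi(-s,-t)=(-s,0)$. If $s\ne0$, the first entry of $\phi(s,t)$ is zero or has the sign of $s$, so it differs from $-s$. If $s=0$, the second entry of $\phi(s,t)$ is $t>0$.

In $\mathcal L_i$, choose $n_i-d_i$ disjoint pairs and $2d_i-n_i$ further single users. This uses $n_i\le|\mathcal L_i|$ users. Assign $1+n_i$ coordinates of $\boldsymbol\xi$ to row $i$ of $\theta$. Copy one coordinate into $\theta_{ii}$ and one into the entry of each single user. Fill the entries of each pair by applying $\phi$ to two coordinates. Set all other entries to zero.

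Row $i$ then has at most $(n_i-d_i)+(2d_i-n_i)=d_i$ nonzero entries off the diagonal. The resulting map $\Phi$ has the required properties. ∎

For part (a), suppose $D<D_0$, and let $\mu$ be the continuous selection. The Borsuk–Ulam theorem says that a continuous map from a sphere centered at the origin of $\mathbb R^{D_0}$ into $\mathbb R^D$ identifies two antipodal points. Apply it to $\mu\circ\Phi$ on a small sphere. By Claim 6, we obtain distinct small test environments $\theta,\theta'$ with a common equilibrium $\mathbf m$.

Choose $i$ with $\boldsymbol\theta_i\ne\boldsymbol\theta_i'$. Let $\theta''$ be $\theta$ with row $i$ replaced by $\boldsymbol\theta_i'$. This is again a small test environment of Model (S). Each user's acceptance depends only on its own row, so $\mathbf m$ is an equilibrium for $\theta''$. But the unique optima of $\theta$ and $\theta''$ differ by $\boldsymbol\theta_i'-\boldsymbol\theta_i$, and $\hat{\mathbf a}(\mathbf m)$ cannot equal both.

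For part (b), write $\hat{\mathbf a}(\mathbf m)=\mathbf a^0+\sum_kB_k\mathbf m_k$ and suppose $D_i\le n_i$. Fix $n_i$ members of $\mathcal L_i$. There is an arbitrarily small $\mathbf w\ne\mathbf 0$, supported on these users and $i$, with $B_i^{\mathsf T}\mathbf w=\mathbf 0$. Since $n_i\le2d_i$, we can write $\mathbf w=\boldsymbol\theta_i-\boldsymbol\theta_i'$ with both rows small and admitted by Model (S). Set all other rows to zero.

The payoffs of user $i$ in the two environments are finite at the same messages. Where finite, they differ by $\mathbf w\cdot\hat{\mathbf a}(\mathbf m)$, which does not depend on $\mathbf m_i$. The two environments therefore have the same NE but different unique optima. This contradicts exactness. ∎

## Appendix D: Proof of Theorem 4

We use two classical results, in which $\dim$ denotes covering dimension.

- **Bourgin–Yang [19], [20].** If $f:S^n\to\mathbb R^D$ is continuous and $n\ge D$, then $\{\theta:f(\theta)=f(-\theta)\}$ has dimension at least $n-D$.
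- **Hurewicz [21, Theorem VI 7].** If $Z$ is a nonempty compact metric space of finite dimension and $f:Z\to\mathbb R^D$ is continuous, then some nonempty fiber of $f$ has dimension at least $\dim Z-D$.

If $2D\ge N^2$, the theorem holds because $d\ln(N/d)\le N$. So assume $2D<N^2$.

**Claim 7.** *There are subspaces $H_1,\dots,H_N$ of $\mathbb R^N$ whose codimensions sum to at most $2D$ and which satisfy*

$$\|\mathbf w\|_1\le C\sigma_d(\mathbf w)\qquad\text{for all }\mathbf w\in H_i.\tag{12}$$

**Proof:** In Model (W), every matrix $\theta$ gives a test environment. Let $S$ be a small sphere centered at $0$ in $\mathbb R^{N\times N}$ on which the selection $\mu$ is defined. By the Bourgin–Yang theorem, the compact set

$$Z=\{\theta\in S:\mu(\theta)=\mu(-\theta)\}$$

has dimension at least $N^2-1-D$. By Hurewicz's theorem, there is a message profile $\mathbf m$ such that $Y=Z\cap\mu^{-1}(\mathbf m)$ is nonempty and has dimension at least $N^2-1-2D$. The definition of $Z$ gives $Y=-Y$.

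Let $H$ be the linear span of $Y$. Since $Y$ lies in the sphere $S\cap H$, we have $\dim H\ge N^2-2D$. Let $Y_i$ be the set of $i$th rows of members of $Y$, and let $H_i$ be its span. Then $H\subseteq\prod_iH_i$, so the codimensions of the $H_i$ sum to at most $2D$.

We now use the Nash property. The profile $\mathbf m$ is a NE for every member of $Y$, so $\hat{\mathbf a}(\mathbf m)\in[-1,1]^N$. Let $\Theta_i$ be the set of rows $\boldsymbol\theta_i$ for which $\mathbf m_i$ is a best response to the other components of $\mathbf m$.

A deviation with $|\hat a_i|>1$ is never profitable. Each other deviation imposes an affine inequality on $\boldsymbol\theta_i$, by (3). Hence $\Theta_i$ is convex. It contains the symmetric set $Y_i$, which spans $H_i$. It therefore contains a neighborhood of $\mathbf 0$ in $H_i$.

In particular, $\mathbf m$ is a NE for $\theta=0$. There all $\tau_i$ vanish, so (2) forces $\hat{\mathbf a}(\mathbf m)=\mathbf 0$.

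The same profile is a NE when row $i$ is a small $\mathbf w\in H_i$ and all other rows are zero. Apply (2) in this environment, with $b_j=\eta\operatorname{sgn}(w_j)$ and $0<\eta\le1$. This gives

$$\eta\|\mathbf w\|_1-\tfrac12N\eta^2\le C\eta\,\sigma_d(\mathbf w-w_i\mathbf e_i)\le C\eta\,\sigma_d(\mathbf w).$$

Divide by $\eta$ and let $\eta\to0$. We obtain (12) for small $\mathbf w$, and by homogeneity for all $\mathbf w\in H_i$. ∎

**Claim 8.** *A subspace $H_i\subseteq\mathbb R^N$ satisfying (12) has codimension*

$$q\ge\frac{d\ln(N/d)}{12\ln(2C+3)}.$$

**Proof:** Give $\mathbb R^N/H_i$ the quotient $\ell_1$ norm. Let $\boldsymbol\xi$ have at most $d$ nonzero entries, and let $\mathbf w\in H_i$. Then $\sigma_d(\mathbf w)\le\|\mathbf w-\boldsymbol\xi\|_1$, so

$$\|\boldsymbol\xi\|_1\le\|\mathbf w\|_1+\|\mathbf w-\boldsymbol\xi\|_1\le(C+1)\|\mathbf w-\boldsymbol\xi\|_1.$$

Thus the quotient norm of $\boldsymbol\xi$ is at least $\|\boldsymbol\xi\|_1/(C+1)$.

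Put $s=\lfloor d/2\rfloor$ and $L=\lfloor N/s\rfloor$. Choose $s$ disjoint blocks of $L$ coordinates each. Consider the $(2L)^s$ vectors that have one entry $\pm1$ in each block and zeros elsewhere. At most $2^s(2L)^{s/2}$ of them differ from a given one in at most $s/2$ blocks. A greedy choice therefore gives at least $(L/2)^{s/2}$ vectors, any two of which differ in more than $s/2$ blocks.

Each chosen vector has $\ell_1$ norm $s$. Each difference of two of them has norm greater than $s$ and at most $d$ nonzero entries. In the quotient space, the balls of radius $s/(2C+2)$ about these vectors are therefore disjoint. They all lie in the ball of radius $s+s/(2C+2)$ about the origin. Comparing volumes gives

$$(L/2)^{s/2}\le(2C+3)^q.$$

Since $2\le d\le N/3$, we have $s\ge d/3$ and $L/2\ge\lfloor N/d\rfloor\ge\sqrt{N/d}$. Taking logarithms proves the claim. ∎

Summing the bound of Claim 8 over the $N$ subspaces of Claim 7 gives

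$$2D\ge\frac{Nd\ln(N/d)}{12\ln(2C+3)},$$

which proves Theorem 4. ∎
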